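# Exact consistency of structured output learning with labels missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of structured predictors from partially annotated examples when the annotation mechanism is unknown and may react to the labels it reveals. For an arbitrary target loss we construct a convex partial loss that does not use the mechanism and has one scalar parameter. Under conditions weaker than those of Antoniuk, Franc and Hlaváč (2015), its excess risk equals the excess target risk. When the parameter grows with the sample size, the two notions of consistency are equivalent under an identifiability condition that no learner can dispense with. We also show that no finite or polyhedral loss is calibrated in this model. For $n$ binary labels, the least dimension of a calibrated convex surrogate is exactly $2^n-1$ for every non-trivial target loss.

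**Keywords:** missing at random, partial loss, excess risk, convex calibration dimension

## 1. Introduction

This paper concerns risk minimization for structured predictors when each training example carries labels for only some of its parts. Antoniuk et al. (2015, Theorem 3) proved that consistency for a partial loss, which can be evaluated on such examples, is equivalent to consistency for the target loss. They make three assumptions:

- The target loss is additive over the parts.
- Given the input, the choice of annotated parts is independent of the labels.
- The probabilities of all labellings, and of annotating each part, are bounded away from zero.

These assumptions exclude losses that couple the parts. They also exclude an annotator who decides what to label next from what has been found so far.

Our main result extends the equivalence to arbitrary losses and unknown missing-at-random (MAR) mechanisms, and sharpens it to an *equality of excess risks* in every class of decision functions. The equality holds under a regularity condition implied by the assumptions above. Without that condition it holds up to an explicit error, which tends to zero whenever the mechanism identifies the loss. Sections 2 and 3 describe the setting and the model, and Section 4 proves the theorem. Our partial loss has auxiliary real scores and a scalar parameter. Section 5 shows that neither can be avoided under MAR. It also gives a compact, parameter-free loss for label-independent annotation.

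Several earlier approaches are close to ours. Loss corrections for weak labels use a known mechanism or a restricted family of mechanisms (Cid-Sueiro, 2012; van Rooyen and Williamson, 2018). The consistent Markov network learner of Franc et al. (2022) uses the annotation probabilities. The infimum loss of Cabannes et al. (2020) needs no mechanism but relies on a non-ambiguity condition. Likelihood methods can ignore a MAR mechanism (Rubin, 1976), and nonparametric rates for them were recently obtained by Chérief-Abdellatif and Näf (2026) and Zou et al. (2026). For decisions, the likelihood gives a square-root bound (Proposition 8). Orthogonal learning (Foster and Syrgkanis, 2023) estimates the mechanism in a separate stage, whose error enters the bound. Cao et al. (2025) obtain linear bounds for all discrete losses under full supervision. We know of no earlier loss with a linear bound for general label distributions and unknown MAR mechanisms. The difficulty is that the target risk is then a nonlinear function of the distribution of the observations.

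We borrow two ideas. Convex losses are built from Bayes risks by conjugation in Duchi et al. (2018) and Fathony et al. (2018), and with an added entropy in Cao et al. (2025). The averaging estimate of Section 4 and its product-form bias come from semiparametric theory (Robins et al., 1994; van der Laan and Robins, 2003). Our key step joins the two: the entropy of the annotation absorbs this bias globally, against every competing label distribution and mechanism.

## 2. Setting

### 2.1. Fully supervised setting

Let $\mathcal X$ be an input space, $\mathcal V$ a set of $n$ parts, and $\mathcal Y$ a finite set of at least two labels. Write $\mathbf Y=\mathcal Y^{\mathcal V}$ and $N=|\mathbf Y|$. Let $\mathbf T$ be a finite set of decisions and $\ell:\mathbf Y\times\mathbf T\to\mathbb R_+$ any loss. We write $\Delta(\cdot)$ for the probability simplex, $\ell_t=\ell(\cdot,t)$, and $\ell_\pi=\sum_t\pi_t\ell_t$ for $\pi\in\Delta(\mathbf T)$. A decision is *optimal* for $p\in\Delta(\mathbf Y)$ if it minimizes $\langle p,\ell_t\rangle$. Its *regret* is the amount by which it exceeds the minimum.

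A decision function is a measurable map $h:\mathcal X\to\Delta(\mathbf T)$. This includes all deterministic predictors. Its risk and its excess risk in a class $\mathcal H\ni h$ are
$$R^\ell(h)=\mathbb E\,\ell_{h(x)}(y),\qquad \mathcal E^\ell_{\mathcal H}(h)=R^\ell(h)-\inf_{h'\in\mathcal H}R^\ell(h').$$
We omit $\mathcal H$ when it contains all decision functions. The infimum is then the Bayes risk.

### 2.2. Learning with missing labels

An annotation $a$ gives each part either a label or the missing mark $*$. We identify $a$ with the set of labellings that agree with it, and a complete annotation $\{y\}$ with $y$. Let $\mathbf A$ be the set of annotations. The learner observes i.i.d. pairs $(x,a)$. We denote the conditional distributions of $y$ and $a$ given $x$ by $p^x$ and $q^x$.

**Definition 1.** *A partial loss with $k$ scores is a function $\psi:\mathbf A\times\Delta(\mathbf T)\times\mathbb R^k\to\mathbb R$. Its risks are*
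$$R^\psi(h,\theta)=\mathbb E_x\sum_a q^x_a\,\psi(a,h(x),\theta(x)),\qquad R^\psi(h)=\inf_\theta R^\psi(h,\theta),$$
*where $\theta:\mathcal X\to\mathbb R^k$ is measurable. We put $\mathcal E^\psi_{\mathcal H}(h)=R^\psi(h)-\inf_{h'\in\mathcal H}R^\psi(h')$.*

The scores are trained together with $h$ and discarded afterwards. The partial loss of Antoniuk et al. has $k=0$. It deletes the unannotated terms from an additive loss $\sum_v\ell_v(y_v,t_v)$.

## 3. Statistical model of partial annotations

A *mechanism* is an element of the polytope
$$\mathcal G=\Big\{g\in\mathbb R_+^{\mathbf A}:\ \sum_{a\ni y}g_a=1\ \text{ for all } y\in\mathbf Y\Big\}.$$
The labels are *missing at random* if $P(a\mid x,y)=g^x_a[\![y\in a]\!]$ for a measurable map $x\mapsto g^x\in\mathcal G$ (Rubin, 1976; Gill et al., 1997). The probability of an annotation may thus depend on the input and on all the labels it shows.

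For $\mu\in\mathbb R^{\mathbf Y}$ put $\mu(a)=\sum_{y\in a}\mu(y)$ and $(g\odot\mu)_a=g_a\mu(a)$. Then $q^x=g^x\odot p^x$. Exchanging sums gives
$$\sum_a g_a\,\mu(a)=\mu(\mathbf Y)\qquad\text{for all } g\in\mathcal G,\ \mu\in\mathbb R^{\mathbf Y}.\tag{1}$$

Only differences of losses matter. Fix $t_0\in\mathbf T$ and put $f_\pi=\ell_\pi-\ell_{t_0}$ and $M=\max_t\|f_t\|_\infty$. A vector $D\in\mathbb R^{\mathbf A}$ is an *unbiased estimate* of $f\in\mathbb R^{\mathbf Y}$ under $g$ if
$$\sum_{a\ni y}g_aD_a=f(y)\qquad\text{for all } y.$$
Equivalently, $\langle g\odot\nu,D\rangle=\langle\nu,f\rangle$ for all $\nu$.

Let $B(g)\in[0,\infty]$ be the least $B$ such that every $f_t$ has an unbiased estimate with $\|D\|_\infty\le B$. It is infinite if some $f_t$ has no unbiased estimate. By linearity the same bound serves for every $f_\pi$. The sublevel sets of $B(\cdot)$ are compact, so it is measurable.

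**Definition 2.** *A MAR distribution is* identifying *if $B(g^x)<\infty$ almost surely. It is* $(B,\rho)$-regular*, where $B<\infty$ and $\rho>0$, if almost surely*
$$B(g^x)\le B\qquad\text{and}\qquad\max\{p^x(y),\,g^x_y\}\ge\rho\quad\text{for all }y.\tag{2}$$

The second condition allows a labelling to be rare or impossible, provided it has a chance of being annotated completely. It also allows complete annotations to be absent, provided no labelling is rare.

The hypotheses of Antoniuk et al. imply regularity. They take an additive loss and assume "property A": the number $g^x_a$ depends only on which parts $a$ labels, each part $v$ is labelled with probability $\sigma_v^x\ge\rho$, and $p^x(y)\ge\rho$ for all $y$. The estimate
$$D_a=\sum_{v:\,a_v\ne *}\frac{\ell_v(a_v,t_v)-\ell_v(a_v,t_{0,v})}{\sigma_v^x}$$
is then unbiased for $f_t$. Hence (2) holds with $B=\rho^{-1}\sum_v\max\ell_v$.

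**Example application.** A medical image has two binary findings. The first is always checked. The second is always checked if the first is positive, and with probability $0.1$ otherwise. Here $g_y\ge0.1$ for all $y$. Taking $D_y=f_t(y)/g_y$, and $D_a=0$ on incomplete annotations, shows that the model is $(10M,0.1)$-regular for every loss and every label distribution.

Deleting the missing terms fails in this example. If $p(00)=0.7$ and $p(11)=0.3$, the second finding is recorded as negative with probability $0.07$ and as positive with probability $0.3$. The deleted-terms Hamming loss therefore predicts a positive second finding, at an excess risk of $0.4$.

## 4. Consistency of the partial loss

Let $H$ be the Shannon entropy, with natural logarithms. For $\lambda>0$ and $\theta\in\mathbb R^{\mathbf A}$ define
$$\psi_\lambda(a,\pi,\theta)=\max_{\nu\in\Delta(\mathbf Y),\ \gamma\in\mathcal G}\Big\{\langle\nu,f_\pi\rangle+\langle\gamma\odot\nu,\theta\rangle+\lambda H(\gamma\odot\nu)\Big\}-\theta_a.\tag{3}$$
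This loss does not involve the true mechanism. It is a maximum of affine functions of $(\pi,\theta)$ and so is jointly convex. Also $\psi_\lambda\ge-M$. To see this, let $\nu$ be a point mass in $a$ and let $\gamma$ always reveal exactly the parts labelled in $a$.

**Theorem 3.** *Let $\ell$ be any loss and let the labels be missing at random. Let $\mathcal H$ be any nonempty class of decision functions, and put $\chi=N\cdot N!$.*

*(i) If the distribution is $(B,\rho)$-regular and $\lambda>2\chi B/\rho$, then*
$$\mathcal E^{\psi_\lambda}_{\mathcal H}(h)=\mathcal E^\ell_{\mathcal H}(h)\qquad\text{for all }h\in\mathcal H.$$

*(ii) Without further assumptions, for all $\lambda>0$ and $h\in\mathcal H$,*
$$\big|\mathcal E^{\psi_\lambda}_{\mathcal H}(h)-\mathcal E^\ell_{\mathcal H}(h)\big|\le\delta_\lambda:=\mathbb E\min\Big\{2M,\ \frac{B(g^x)^2}{2\lambda}\Big\}.$$
*If the distribution is identifying and $\lambda_m\to\infty$, then every sequence of random decision functions $h_m\in\mathcal H$ satisfies*
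$$\mathcal E^{\psi_{\lambda_m}}_{\mathcal H}(h_m)\xrightarrow{P}0\quad\Longleftrightarrow\quad\mathcal E^\ell_{\mathcal H}(h_m)\xrightarrow{P}0.$$

*(iii) Suppose that each decision is optimal for some strictly positive $p$. If $B(g)=\infty$, then no learner is Bayes consistent for all label distributions annotated by $g$, even if it knows $g$.*

Decisions that violate the supposition in (iii) can be deleted without changing any Bayes risk. After this deletion, (ii) and (iii) show that the single family (3) is consistent for every mechanism $g\in\mathcal G$ that admits a consistent learner.

The proof rests on a lemma that bounds the bias of an estimate built for the wrong mechanism. For strictly positive $p$, call $D$ *$p$-averaging* if
$$p(a)D_a=\sum_{y\in a}p(y)D_y\qquad\text{for all }a.$$

**Lemma 4.** *Let $p\in\Delta(\mathbf Y)$ and $g\in\mathcal G$ be strictly positive, let $q=g\odot p$, and let $D$ be unbiased for $f$ under $g$. For $\nu\in\Delta(\mathbf Y)$ and $\gamma\in\mathcal G$ put $r=\gamma\odot\nu$ and $\kappa=\mathrm{KL}(r\|q)$. Then*
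$$|\langle\nu,f\rangle-\langle r,D\rangle|\le\|D\|_\infty\sqrt{2\kappa}.\tag{4}$$
*If $D$ is also $p$-averaging, then*
$$|\langle\nu,f\rangle-\langle r,D\rangle|\le2\|D\|_\infty\,\kappa.\tag{5}$$

PROOF: By unbiasedness,
$$\langle\nu,f\rangle-\langle r,D\rangle=\langle g\odot\nu-r,D\rangle=\sum_a(g_a-\gamma_a)\nu(a)D_a.$$
By (1), $g\odot\nu$ and $\gamma\odot p$ are probability vectors. Splitting the logarithm gives
$$\kappa=\mathrm{KL}(r\|g\odot\nu)+\mathrm{KL}(r\|\gamma\odot p)\ge\mathrm{KL}(r\|g\odot\nu).$$
Pinsker's inequality now yields (4).

Let $D$ be $p$-averaging. Applying (1) to $\mu(y)=p(y)D_y$, once with $g$ and once with $\gamma$, gives $\sum_a(g_a-\gamma_a)p(a)D_a=0$. Hence
$$\langle\nu,f\rangle-\langle r,D\rangle=-\sum_aD_a(\gamma_a-g_a)(\nu(a)-p(a)).\tag{6}$$
Put $\mathrm{kl}(s,s')=s\log(s/s')-s+s'$, which is nonnegative for $s\ge0$ and $s'>0$. Direct expansion shows that, for every $a$,
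$$(\gamma_a-g_a)(\nu(a)-p(a))=\mathrm{kl}(r_a,q_a)-\Big[\nu(a)\,\mathrm{kl}(\gamma_a,g_a)+\gamma_a\,\mathrm{kl}(\nu(a),p(a))\Big].$$
The left sides sum to zero by (1), and the terms $\mathrm{kl}(r_a,q_a)$ sum to $\kappa$. So the nonnegative brackets also sum to $\kappa$. It follows that
$$\sum_a|\gamma_a-g_a|\,|\nu(a)-p(a)|\le2\kappa,$$
and (6) gives (5). ∎

The bound (5) is linear in $\kappa$, so a fixed multiple of the entropy can absorb it. To use it we need a bounded averaging estimate. Lemma 10 in the appendix supplies one with $\|D\|_\infty\le\chi B/\rho$ under (2). Part (iii) of the theorem is also proved in the appendix.

PROOF OF THEOREM 3 (i) AND (ii): Fix $\pi,p,g$, put $q=g\odot p$, and define the gap
$$G(\pi,p,g)=\inf_\theta\sum_aq_a\psi_\lambda(a,\pi,\theta)-\langle p,f_\pi\rangle-\lambda H(q).$$
Choosing $(\nu,\gamma)=(p,g)$ in (3) shows that $G\ge0$. We claim that
$$G\le\min\Big\{2M,\frac{B(g)^2}{2\lambda}\Big\},\qquad\text{and}\qquad G=0\ \text{ if $(p,g)$ satisfies (2) and }\lambda>2\chi B/\rho.\tag{7}$$

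*Strictly positive $p$ and $g$.* For any $D\in\mathbb R^{\mathbf A}$, take $\theta_a=\lambda\log q_a-D_a$. In the notation of Lemma 4 this gives
$$G\le\max_{\nu,\gamma}\big\{\langle\nu,f_\pi\rangle-\langle r,D\rangle-\lambda\kappa\big\}+\langle q,D\rangle-\langle p,f_\pi\rangle.$$
With $D=0$ we obtain $G\le2M$. If $D$ is unbiased for $f_\pi$, the last two terms cancel. When $B(g)<\infty$, inequality (4) then gives
$$G\le\sup_{\kappa\ge0}\big\{B(g)\sqrt{2\kappa}-\lambda\kappa\big\}=\frac{B(g)^2}{2\lambda}.$$
Under (2), take the estimate of Lemma 10. By (5), the expression in braces is at most $(2\chi B/\rho-\lambda)\kappa\le0$. This proves (7) in the positive case.

*General $p$ and $g$.* Each labelling lies in exactly $2^n$ annotations. Therefore
$$p_\epsilon(y)=(1-\epsilon)p(y)+\epsilon/N,\qquad g_{\epsilon,a}=(1-\epsilon)g_a+\epsilon2^{-n}$$
define a strictly positive distribution and mechanism. If $D$ is unbiased under $g$, then $(g_aD_a/g_{\epsilon,a})_a$ is unbiased under $g_\epsilon$. Thus $B(g_\epsilon)\le B(g)/(1-\epsilon)$. If $(p,g)$ satisfies (2), then $(p_\epsilon,g_\epsilon)$ satisfies it with constants $B/(1-\epsilon)$ and $(1-\epsilon)\rho$. The strict inequality on $\lambda$ persists for small $\epsilon$.

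The vector $q_\epsilon=g_\epsilon\odot p_\epsilon$ satisfies $q_\epsilon\ge(1-\epsilon)^2q$ coordinatewise. Since $\psi_\lambda+M\ge0$,
$$(1-\epsilon)^2\inf_\theta\langle q,\psi_\lambda(\cdot,\pi,\theta)+M\rangle\le\inf_\theta\langle q_\epsilon,\psi_\lambda(\cdot,\pi,\theta)+M\rangle.$$
Apply the positive case to the right side and let $\epsilon\to0$. Continuity of $H$ gives (7).

*Integration.* The conditional risk is continuous in $\theta$. Enumerate the rational score vectors, and at each $x$ select the first whose conditional risk is within $\epsilon$ of the infimum. This selection is measurable, so the infimum over $\theta$ commutes with $\mathbb E_x$. Hence
$$R^{\psi_\lambda}(h)=R^\ell(h)+\big[\lambda\,\mathbb EH(q^x)-\mathbb E\,\ell(y,t_0)\big]+\mathbb E\,G(h(x),p^x,g^x).$$
The bracket is finite and independent of $h$. By (7), the last term lies in $[0,\delta_\lambda]$, and it vanishes under the hypotheses of (i). Subtracting the infima over $\mathcal H$ proves (i) and the inequality in (ii). For an identifying distribution, dominated convergence gives $\delta_\lambda\to0$, and the equivalence follows. ∎

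## 5. Surrogate partial losses

A *surrogate* consists of a set $U$, a function $\psi:\mathbf A\times U\to\mathbb R$ and a map $\mathrm{pred}:U\to\mathbf T$. It is *convex of dimension $k$* if $U\subseteq\mathbb R^k$ is convex and every $\psi(a,\cdot)$ is convex. Write $\psi_u=\psi(\cdot,u)$ and $L(q)=\inf_u\langle q,\psi_u\rangle$. The next definition adapts that of Ramaswamy and Agarwal (2012).

**Definition 5.** *A surrogate is calibrated on a set of pairs $(p,g)$ if, for each pair and $q=g\odot p$,*
$$-\infty<L(q)<\inf\{\langle q,\psi_u\rangle:\ \mathrm{pred}(u)\text{ is not optimal for }p\}.$$

The loss (3) is already convex, so it needs no further relaxation. Let $\mathrm{pred}(\pi)$ be the first decision of largest weight in $\pi$.

**Corollary 6.** *Under the hypotheses of Theorem 3(i), all $h$ and $\theta$ satisfy*
$$\frac1{|\mathbf T|}\,\mathcal E^\ell(\mathrm{pred}\circ h)\le\mathcal E^\ell(h)\le R^{\psi_\lambda}(h,\theta)-\inf_{h',\theta'}R^{\psi_\lambda}(h',\theta').$$

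PROOF: Regrets are nonnegative and $\mathrm{pred}(\pi)$ has weight at least $1/|\mathbf T|$. This gives the first inequality. The second follows from Theorem 3(i) and $R^{\psi_\lambda}(h)\le R^{\psi_\lambda}(h,\theta)$. ∎

### 5.1. Two further examples

**Local quadratic loss.** When annotation is independent of the labels, the equality of excess risks needs no parameter and no condition on $p^x$. Let
$$\ell(y,t)=\ell_0(y)+\sum_{S\in\mathcal S}\ell_S(y_S,t)$$
for a family $\mathcal S$ of sets of parts. For a label-independent mechanism $g$, the condition $B(g)<\infty$ says exactly that such a decomposition exists with every $S$ fully labelled with positive probability.

Let $z_S(a)$ indicate that $a$ labels all of $S$. Put $\ell_{S,\pi}=\sum_t\pi_t\ell_S(\cdot,t)$ and $c_S=\max_t\|\ell_S(\cdot,t)\|_2$. For $r\in\mathbb R^{\mathcal Y^S}$ with coordinate sum $|r|>0$, and for scores $\theta_S\in\mathbb R^{\mathcal Y^S}$, define
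$$F_S(\pi,r)=\frac{2\langle r,\ell_{S,\pi}\rangle-\|r\|_2^2-c_S^2}{2|r|},$$
$$\varphi(a,\pi,\theta)=\sum_{S\in\mathcal S}\Big[\sup_{r\ge0,\ 0<|r|\le1}\big\{F_S(\pi,r)+\langle r,\theta_S\rangle\big\}-z_S(a)\,\theta_S(a_S)\Big].$$
The last term is read as zero when $z_S(a)=0$. The idea of letting a quadratic objective learn inverse propensities comes from Riesz regression (Chernozhukov et al., 2021).

**Theorem 7.** *The loss $\varphi$ is finite and jointly convex in $(\pi,\theta)$. Suppose that, for every $S\in\mathcal S$, the probability $\sigma_S^x=P(z_S=1\mid x,y)$ does not depend on $y$ and $\mathbb E[1/\sigma_S^x]<\infty$. Then $\mathcal E^\varphi_{\mathcal H}(h)=\mathcal E^\ell_{\mathcal H}(h)$ for all $\mathcal H$ and $h\in\mathcal H$.*

PROOF: Each $F_S$ is affine in $\pi$, so $\varphi$ is jointly convex. We have $\|\ell_{S,\pi}\|_2\le c_S$ and
$$F_S(\pi,r)=-\frac{\|r-\ell_{S,\pi}\|_2^2+\big(c_S^2-\|\ell_{S,\pi}\|_2^2\big)}{2|r|}.$$
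Thus $F_S\le0$, so $\varphi$ is finite. Moreover $-F_S(\pi,\cdot)$ is quadratic-over-linear, so $F_S(\pi,\cdot)$ is concave and differentiable on $\{|r|>0\}$.

Fix $x$. Let $p_S$ be the marginal of $p^x$ on $S$ and put $r_S=\sigma_S^xp_S$. The conditional expectation of the $S$-th summand of $\varphi$ is
$$\sup_r\{F_S(\pi,r)+\langle r-r_S,\theta_S\rangle\}.$$
This is at least $F_S(\pi,r_S)$. By concavity, equality holds at $\theta_S=-\nabla_rF_S(\pi,r_S)$, which is a measurable choice. Finally,
$$F_S(\pi,r_S)=\langle p_S,\ell_{S,\pi}\rangle-\frac{\sigma_S^x\|p_S\|_2^2}2-\frac{c_S^2}{2\sigma_S^x}.$$
The last two terms are integrable and do not involve $\pi$. Hence $R^\varphi(h)-R^\ell(h)$ is a finite constant. ∎

For an additive loss, $\varphi$ has only $n|\mathcal Y|$ scores. Theorem 7 covers every distribution with property A.

**Marginal likelihood.** Let $U$ be the set of strictly positive $\nu\in\Delta(\mathbf Y)$. Put $\psi(a,\nu)=-\log\nu(a)$, and let $\mathrm{pred}(\nu)$ be optimal for $\nu$. The following is a standard consequence of ignorability, and we need it as an upper bound on dimension.

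**Proposition 8.** *This surrogate is convex of dimension $N-1$. If $B(g)<\infty$ and $q=g\odot p$, the regret of $\mathrm{pred}(\nu)$ under $p$ is at most $2B(g)\sqrt{2(\langle q,\psi_\nu\rangle-L(q))}$. In particular, the surrogate is calibrated at $(p,g)$.*

PROOF: Convexity is clear. By (1), $\langle q,\psi_\nu\rangle-L(q)=\mathrm{KL}(q\|g\odot\nu)$. Let $t=\mathrm{pred}(\nu)$ and let $t'$ be optimal for $p$. The regret of $t$ is at most
$$\langle p-\nu,f_t-f_{t'}\rangle\le2B(g)\|q-g\odot\nu\|_1.$$
Apply Pinsker's inequality. ∎

### 5.2. Limits on calibrated surrogates

Call $\ell$ *non-trivial* if no decision is optimal for all $p$. For $0<\rho<1$, let $\mathcal P_\rho$ consist of all pairs $(p,g)$ with $g_y\ge\rho$ for every $y$. These pairs satisfy (2) with $B=M/\rho$, so Theorem 3(i) applies to them.

**Theorem 9.** *Let $\ell$ be non-trivial, $n\ge2$ and $0<\rho<1$.*

*(i) No surrogate with finite $U$ is calibrated on $\mathcal P_\rho$.*

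*(ii) If $|\mathcal Y|=2$, the least dimension of a convex surrogate calibrated on $\mathcal P_\rho$ is $2^n-1$.*

*(iii) Let $\mathbf Y=\{0,1\}^3$, $\mathbf T=\{0,1\}$ and $\ell(y,t)=[\![y_3\ne t]\!]$. There is no surrogate and constant $K>0$ with the following property. For every $(p,g)$ with all $g_y>0$, and $q=g\odot p$, the value $L(q)$ is finite and the regret of every $\mathrm{pred}(u)$ is at most $K(\langle q,\psi_u\rangle-L(q))$.*

The proof is in the appendix. Part (i) rules out the deleted-terms loss and every other loss on $\mathbf A\times\mathbf T$. It also rules out polyhedral surrogates, because each has a finite set of predictions containing a minimizer for every $q$ (Finocchiaro et al., 2019).

Part (ii) holds even if the task is to predict one label and 99% of the examples are fully annotated. Under full supervision, exponential dimension is needed for particular losses, such as the Jaccard loss (Zhang, 2026). Here it is needed for every non-trivial loss.

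Part (iii) shows that a linear bound under MAR needs something like the parameter $\lambda$, in contrast with Theorem 7.

## 6. Conclusions

The equivalence of partial and complete consistency extends to all losses and to all unknown MAR mechanisms that identify them. For regular distributions, which include those of Antoniuk et al., one convex partial loss reproduces the excess risk exactly. Label-dependent annotation has an unavoidable cost: calibrated surrogates cannot be polyhedral, and for binary labels convex ones need exponential dimension.

These guarantees are statistical. We give no efficient algorithm for the maximization in (3), and the constant $\chi$ is crude. It remains open whether some loss achieves exact equality under the sole assumption $B(g^x)\le B$. In that case Theorem 3(ii) leaves an error of at most $B^2/(2\lambda)$.

## Appendix A. Proofs

We first construct the averaging estimate. The bound uses the fact that a weighted least squares solution is a convex combination of basic solutions (Ben-Tal and Teboulle, 1990).

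**Lemma 10.** *Let $p$ and $g$ be strictly positive, and let $f$ have an unbiased estimate $D^0$ under $g$ with $\|D^0\|_\infty\le B$. Then $f$ has a $p$-averaging unbiased estimate $D$. If $\max\{p(y),g_y\}\ge\rho$ for all $y$, then $\|D\|_\infty\le\chi B/\rho$.*

PROOF: Let $C_{ay}=[\![y\in a]\!]$ and $\Omega=\mathrm{diag}(\omega_a)$ with $\omega_a=g_a/p(a)$. The rows of $C$ indexed by complete annotations form an identity matrix, so $C^\top\Omega C$ is invertible. Put
$$W=(C^\top\Omega C)^{-1}f,\qquad D_a=W(a)/p(a).$$
Then $D$ is $p$-averaging, and the equation $C^\top\Omega CW=f$ says that it is unbiased.

Let $Z=(C^\top\Omega C)^{-1}C^\top\Omega$. By Cramer's rule and the Cauchy–Binet formula, every $b\in\mathbb R^{\mathbf A}$ satisfies
$$Zb=\frac{\sum_Jw_J\,C_J^{-1}b_J}{\sum_Jw_J},\qquad w_J=(\det C_J)^2\prod_{a\in J}\omega_a,$$
where $J$ ranges over the sets of $N$ rows for which $C_J$ is invertible. Each $C_J$ is a $0/1$ matrix with $|\det C_J|\ge1$. So the $N^2$ entries of its inverse have absolute value at most $(N-1)!$. Hence $\sum_{y,a}|Z_{ya}|\le\chi$.

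Take $b_a=p(a)D^0_a$. Then $C^\top\Omega b=f$, so $W=Zb$ and $p(y)|D_y|=|W(y)|\le\chi B$.

Also $(g_aD_a)_a=\Omega CW=Z^\top f$, and $\|f\|_\infty\le B$ by unbiasedness of $D^0$. So $g_y|D_y|\le\chi B$.

Together these give $|D_y|\le\chi B/\rho$ for all $y$. Every $D_a$ is an average of these values. ∎

PROOF OF THEOREM 3(iii): If $B(g)=\infty$, some $f_t$ lies outside the span of the indicators of the annotations with $g_a>0$. So there is $\mu\in\mathbb R^{\mathbf Y}$ with $g\odot\mu=0$ and $\langle\mu,f_t\rangle\ne0$. By (1), $\mu(\mathbf Y)=0$.

Group the decisions by the value of $\langle\mu,\ell_t\rangle$. There are at least two groups. For each group, consider the strictly positive $p$ for which it contains an optimal decision. These sets are nonempty and relatively closed, and they cover the connected open simplex. Hence two of them share a point $p$.

For small $\epsilon>0$, the vectors $p^\pm=p\pm\epsilon\mu$ are distributions, and their optimal decisions are optimal for $p$. Among the decisions optimal for $p$, those optimal for $p^+$ minimize $\langle\mu,\ell_t\rangle$ and those optimal for $p^-$ maximize it. So no decision is optimal for both. The two regrets of any randomized decision therefore sum to at least a fixed positive constant.

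Now let $p^x=p^+$ for all $x$, or $p^x=p^-$ for all $x$. Since $g\odot p^+=g\odot p^-$, the training data have the same law in both cases. No learner is consistent in both. ∎

In what follows, the weights $(g_a)_{|a|>1}$ serve as free coordinates on the affine hull of $\mathcal G$, with $g_y=1-\sum_{a\ni y,\,|a|>1}g_a$. The strictly positive mechanisms with all $g_y>\rho$ form a nonempty open set $\mathcal O$ in these coordinates. A *line* is an annotation with exactly one missing label.

PROOF OF THEOREM 9(i): Suppose that a calibrated surrogate with finite $U$ exists. By non-triviality, the piecewise linear function $p\mapsto\min_t\langle p,\ell_t\rangle$ is not linear on the open positive orthant. So it fails to be locally linear on a nonempty relatively open piece $\Sigma$ of some hyperplane $d^\perp$ inside the orthant. The vector $d$ has entries of both signs.

For $E\in\mathbb R^{\mathbf A}$ put
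$$E^g(y)=\sum_{a\ni y}g_aE_a=E_y+\sum_{|a|>1}g_a[\![y\in a]\!](E_a-E_y).\tag{8}$$
The surrogate risk of $u$ is $\langle p,\psi_u^g\rangle$.

Fix $g\in\mathcal O$. Suppose that some $p\in\Sigma$ is orthogonal to none of the nonzero vectors $\psi_u^g-\psi_{u'}^g$. A minimizer $u$ at $p$ then remains a minimizer near $p$. By calibration and homogeneity, $\mathrm{pred}(u)$ is optimal near $p$, which contradicts $p\in\Sigma$. So finitely many hyperplanes cover $\Sigma$, and one of them is $d^\perp$. That is, some $\psi_u^g-\psi_{u'}^g$ is a nonzero multiple of $d$.

For each nonzero $E=\psi_u-\psi_{u'}$, the condition $E^g\in\mathbb Rd$ defines an affine subspace of the coordinates $g$, possibly empty. These finitely many subspaces cover $\mathcal O$, so one is the whole space. For that $E$, formula (8) gives a number $c$ with $E_y=c\,d(y)$ for all $y$. It also shows that
$$y\mapsto[\![y\in a]\!]\,(E_a-c\,d(y))\quad\text{lies in }\mathbb Rd\quad\text{for every }a.$$
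If $c=0$, then every $E_a$ is zero, because $d$ takes both signs. This contradicts $E\ne0$. So $c\ne0$, and consequently $d$ vanishes outside any annotation on which it is not constant.

Lines connect $\mathbf Y$, so $d$ is non-constant on some line $a$ and vanishes outside it. Pick $y\in a$ with $d(y)>0$. As $n\ge2$, there is a line $a'$ with $a\cap a'=\{y\}$. Then $d$ is non-constant on $a'$, so it vanishes outside $\{y\}$. This is impossible, since $d$ has a negative entry. ∎

For part (ii) we use two lemmas. The first shows that a generic mechanism makes the averaging estimate vary along every line.

**Lemma 11.** *Let $|\mathcal Y|=2$, let $p$ be strictly positive, and let $d\in\mathbb R^{\mathbf Y}$ be non-constant. For all $g\in\mathcal O$ outside the zero set of a nonzero polynomial, the $p$-averaging unbiased estimate $D$ of $d$ is unique and has $D_y\ne D_{y'}$ on every line $\{y,y'\}$.*

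PROOF: Put $w(y)=D_y$ and
$$(Q_aw)(y)=[\![y\in a]\!]\Big(w(y)-\frac1{p(a)}\sum_{y''\in a}p(y'')w(y'')\Big).$$
For an averaging estimate, unbiasedness reads $(I-\sum_{|a|>1}g_aQ_a)w=d$. The determinant of this system is a polynomial equal to $1$ at the origin. Thus $w$ is a rational function of the free coordinates, with value $d$ and partial derivatives $Q_ad$ at the origin. It suffices to show, for each line $\{y,y'\}$, that $w(y)-w(y')$ is not identically zero.

This is clear if $d(y)\ne d(y')$. Otherwise let $c$ be the common value, and let $v$ be the part where $y$ and $y'$ differ. After exchanging $y$ and $y'$ if necessary, some $\bar y$ has $\bar y_v=y_v$ and $d(\bar y)\ne c$. Choose such a $\bar y$ nearest to $y$ in Hamming distance, and let $a$ be the smallest annotation containing $y$ and $\bar y$. Then $y'\notin a$, and $d=c$ on $a\setminus\{\bar y\}$. Hence $(Q_ad)(y)\ne0=(Q_ad)(y')$. ∎

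The second lemma is a form of the flat argument of Ramaswamy and Agarwal (2012) and Finocchiaro et al. (2021). It does not require the infimum to be attained.

**Lemma 12.** *Let a convex surrogate of dimension $k$ be calibrated on $\mathcal P_\rho$. Let $q=g\odot p$ be strictly positive, with $(p,g)\in\mathcal P_\rho$. There are a decision $t$ and vectors $s_a\in\mathbb R^k$ with $\sum_aq_as_a=0$ such that $t$ is optimal for $\nu$ whenever $(\nu,\gamma)\in\mathcal P_\rho$ and $\sum_a(\gamma\odot\nu)_as_a=0$.*

PROOF: We use Theorem 16.4 of Rockafellar (1970). For proper convex functions whose domains share a relative interior point, the conjugate of the sum is the infimal convolution of the conjugates, and the infimum is attained. Apply this at $0$ to the functions $q_a\psi(a,\cdot)$, which all have domain $U$. We obtain $s_a\in\mathbb R^k$ and $c_a\in\mathbb R$ with
$$\xi_a(u):=\psi(a,u)-\langle s_a,u\rangle-c_a\ge0,\qquad\sum_aq_as_a=0,\qquad\sum_aq_ac_a=L(q).$$
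Take a minimizing sequence $u_j$ for $q$. After passing to a subsequence, $\mathrm{pred}(u_j)=t$ is constant. Since $\sum_aq_a\xi_a(u_j)\to0$ and $q>0$, every $\xi_a(u_j)$ tends to zero.

If $r=\gamma\odot\nu$ has $\sum_ar_as_a=0$, then $\langle r,\psi_u\rangle=\sum_ar_a(c_a+\xi_a(u))$. So $u_j$ is also a minimizing sequence for $r$, and calibration makes $t$ optimal for $\nu$. ∎

PROOF OF THEOREM 9(ii): Proposition 8 gives the upper bound. For the lower bound we show that the decision boundary, viewed in the space of annotation distributions, is curved in many directions.

*Choice of a point.* For each loss vector, the strictly positive $p$ for which it is optimal form a relatively closed set. These sets cover the connected open simplex, and none is all of it. So some strictly positive $p$ has two distinct optimal loss vectors. Choose $g\in\mathcal O$ so that Lemma 11 applies to every non-constant difference of loss vectors, and put $q=g\odot p$.

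Given a calibrated convex surrogate of dimension $k$, take $t$ and $(s_a)$ from Lemma 12. The decision $t$ is optimal for $p$. Choose another optimal $t'$ with $d=\ell_t-\ell_{t'}\ne0$. Then $\langle p,d\rangle=0$, so $d$ is non-constant. Let $D$ be its averaging unbiased estimate, and define
$$X=\{\mu:\mu(\mathbf Y)=0\},\qquad\Gamma=\Big\{\eta:\sum_{a\ni y}\eta_a=0\ \text{for all }y\Big\},\qquad\beta(\mu,\eta)=\sum_aD_a\eta_a\mu(a).$$
The space $X\times\Gamma$ has dimension $(N-1)+(|\mathbf A|-N)=|\mathbf A|-1$.

*Local coordinates.* The differential of $(\nu,\gamma)\mapsto\gamma\odot\nu$ at $(p,g)$ sends $(\mu,\eta)\in X\times\Gamma$ to the vector $e$ with $e_a=g_a\mu(a)+\eta_ap(a)$. If $e=0$, then
$$0=\sum_a\eta_a\mu(a)=-\sum_a\frac{g_a\mu(a)^2}{p(a)},$$
so $\mu=0$ and then $\eta=0$. The map is therefore a local diffeomorphism onto a neighbourhood of $q$ in $\Delta(\mathbf A)$. This is the local form of the saturation property of Gill et al. (1997).

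*A large subspace on which $\beta\ge0$.* Let $\Lambda\subseteq X\times\Gamma$ consist of the pairs whose image $e$ satisfies $\sum_ae_as_a=0$. Its codimension is at most $k$. For $(\mu,\eta)\in\Lambda$ and small real $\epsilon$, write $q+\epsilon e=\gamma_\epsilon\odot\nu_\epsilon$, where
$$(\nu_\epsilon,\gamma_\epsilon)=(p,g)+\epsilon(\mu,\eta)+O(\epsilon^2)\in\mathcal P_\rho.$$
By Lemma 12, $t$ is optimal for $\nu_\epsilon$. Using (6) and $\langle q,D\rangle=\langle p,d\rangle=0$, we get
$$0\ge\langle\nu_\epsilon,d\rangle=\epsilon\langle e,D\rangle-\epsilon^2\beta(\mu,\eta)+O(|\epsilon|^3).$$
Adding the inequalities for $\epsilon$ and $-\epsilon$ shows that $\beta\ge0$ on $\Lambda$.

*A large subspace on which $\beta<0$.* For a line $a=\{y,y'\}$, let $\eta\in\Gamma$ equal $1$ at $a$, $-1$ at $y$ and $y'$, and $0$ elsewhere. Since $D$ is averaging,
$$\beta(\mu,\eta)=\frac{p(y)p(y')}{p(a)}\,(D_y-D_{y'})\Big(\frac{\mu(y')}{p(y')}-\frac{\mu(y)}{p(y)}\Big).$$
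Suppose that $\mu\in X$ and $\beta(\mu,\cdot)=0$. By Lemma 11, $\mu/p$ is constant on every line, hence on $\mathbf Y$, and so $\mu=0$.

It follows that $\eta\mapsto\beta(\cdot,\eta)$ maps $\Gamma$ onto the dual of $X$. There is therefore a linear map $T:X\to\Gamma$ with $\beta(\mu,T\mu)=-\|\mu\|_2^2$. Its graph has dimension $N-1$ and meets $\Lambda$ only at zero. Hence $k\ge N-1=2^n-1$. ∎

PROOF OF THEOREM 9(iii): Suppose that such a surrogate and constant exist. For $s\in[0,1]$ define $p_s$ by
$$p_s(010)=p_s(100)=0.1,\qquad p_s(001)=0.8s,\qquad p_s(000)=0.8(1-s).$$
For $\tau\in[0,1]$, let $g^\tau$ give weight $\tau/2$ to each of $0{*}{*}$ and ${*}0{*}$, and the remaining weight to complete annotations. If $\tau<1$, then all $g^\tau_y$ are positive. Regarding $p_s$ as a distribution on complete annotations, we have
$$q_{\tau,s}:=g^\tau\odot p_s=(1-\tau)p_s+\tau q^\circ.$$
Here $q^\circ$ has mass $0.45$ on each of $0{*}{*}$ and ${*}0{*}$, and mass $0.05$ on each of $010$ and $100$. It does not depend on $s$.

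The distribution with mass $0.9$ on $0{*}{*}$ and $0.1$ on $010$ arises from a point mass at $010$ and a mechanism with all $g_y\ge0.1$. The same holds for ${*}0{*}$ and $100$. The average of these two distributions is $q^\circ$. Since $L$ is concave, it is finite at $q^\circ$, and hence bounded on the triangle with vertices $q^\circ,p_0,p_1$.

A finite concave function on a convex set has the same limit along all segments from relative interior points to a given boundary point (Rockafellar, 1970, Theorem 7.5). So $\lim_{\tau\uparrow1}L(q_{\tau,s})$ is finite and independent of $s\in(0,1)$.

Decision $1$ has regret $0.84$ under $p_{0.1}$, and decision $0$ has regret $0.44$ under $p_{0.9}$. The two regrets of any $\mathrm{pred}(u)$ therefore sum to at least $0.44$. Average the assumed bounds at $q_{\tau,0.1}$ and $q_{\tau,0.9}$, and take the infimum over $u$. This gives
$$L(q_{\tau,0.5})\ge\tfrac12L(q_{\tau,0.1})+\tfrac12L(q_{\tau,0.9})+0.22/K\qquad\text{for all }\tau<1.$$
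Letting $\tau\uparrow1$ yields a contradiction. ∎
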